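# Sharp Degree Bounds for Equivariant Polynomial Functional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural functional network (NFN) takes the weights of another network as input. For ReLU inputs, its layers should commute with permutations and positive rescalings of hidden neurons. Vo et al. (2025) found all such layers inside one prescribed family of polynomials. Their theorem leaves open which further terms are needed to build every polynomial layer, and how large their degree must be. We give explicit finite families that generate all invariant and all equivariant polynomial layers. For input networks of fixed depth $L\ge 13$ and hidden width $n$, we prove that the optimal generator degree is $(1+o(1))Ln^{L-1}$ in both cases. For arbitrary depth and width, it is the largest least common multiple of $L-1$ integers not exceeding $n$, up to a factor polynomial in the number of weights. By contrast, invariants of polynomial degree suffice to approximate every polynomial invariant.

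## 1. Introduction

Neural functional networks treat trained models as data. They are used to predict test accuracy, to classify implicit neural representations, and to edit weights (Navon et al., 2023; Zhou et al., 2023).

Their design is guided by the symmetries of the input. A ReLU network computes the same function after its hidden neurons are reordered. It also does so after the incoming weights and bias of a neuron are multiplied by $d>0$ and its outgoing weights are divided by $d$. These operations generate a group $G$ of monomial matrices.

Tran et al. (2024) described the linear $G$-equivariant layers. Vo et al. (2025) introduced a list of matrix products, called stable polynomial terms, and determined which of their linear combinations are invariant or equivariant. This says nothing about polynomials outside the list. A finite description of all polynomial layers requires a degree beyond which no new generator appears. The best bound we can extract from the literature is $O(n^{2L-2})$ for invariants, by a general theorem of Göbel (1995).

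### 1.1. Contribution

We remove the restriction to stable terms, for multilayer perceptrons and convolutional networks with biases and any number of channels.

1. We give finite families of *path terms* that generate all invariant and equivariant polynomial layers (Theorem 3.4).
2. For fixed $L\ge13$ and equal hidden widths $n$, these families have degree $(1+o(1))Ln^{L-1}$. No generating family improves the exponent or the leading constant (Theorem 3.5).
3. For every $L$ and $n$, we determine the optimal degree up to a polynomial factor. It can be exponential, although approximation of invariants needs only polynomial degree (Theorems 3.5 and 3.6).

### 1.2. Notations

The input network has $L\ge2$ layers, with widths $n_0,\dots,n_L$. Put $h=L-1$ and $n=\max(n_1,\dots,n_h)$. The group of hidden permutations is $H=\mathcal S_{n_1}\times\dots\times\mathcal S_{n_h}$. Define
$$
\Lambda=\max_{1\le m_i\le n_i}\operatorname{lcm}(m_1,\dots,m_h),\qquad
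\Lambda^*=\max_{1\le m_i\le n}\operatorname{lcm}(m_1,\dots,m_h),\qquad
N=\sum_{j=1}^{h}n_jn_{j+1}\cdots n_h .
$$
For equal hidden widths, $\Lambda=\Lambda^*$.

**Organization.** Section 2 describes the weight space. Section 3 states the results, Section 4 discusses earlier work, and Section 5 records what remains open. All proofs are in the supplement.

## 2. Background: Weight Spaces as Graphs

As in Tran et al. (2024), the weight space is
$$
\mathcal U=\prod_{i=1}^{L}\mathbb R^{w_i\times n_i\times n_{i-1}}\times\mathbb R^{b_i\times n_i},
$$
with channel dimensions $w_i,b_i\ge1$. Put $D=\dim\mathcal U$. An element of $G$ is a tuple of monomial matrices $g^{(i)}$ with positive nonzero entries, where $g^{(0)}$ and $g^{(L)}$ are identity matrices. It acts by
$$
[gW]^{(i)}=g^{(i)}[W]^{(i)}\big(g^{(i-1)}\big)^{-1},\qquad [gb]^{(i)}=g^{(i)}[b]^{(i)}.
$$
Let $\mathcal U'$ be a weight space with the same widths and possibly different channel dimensions. A polynomial map $I:\mathcal U\to\mathbb R^{d'}$ is *invariant* if $I(gU)=I(U)$ for all $g$ and $U$. A polynomial map $E:\mathcal U\to\mathcal U'$ is *equivariant* if $E(gU)=gE(U)$ for all $g$ and $U$.

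We view the coordinates of $\mathcal U$ as the edges of an acyclic multigraph. Merge all input neurons into one vertex $\mathsf{in}$ and all output neurons into one vertex $\mathsf{out}$. Let $V_0=\{\mathsf{in}\}$ and $V_L=\{\mathsf{out}\}$, and let $V_1,\dots,V_h$ be the hidden layers. A scalar weight is an edge from $V_{i-1}$ to $V_i$. A scalar bias is an edge from $\mathsf{in}$ to its neuron. Parallel edges are told apart by *labels*, which record weight or bias, the channel, and any input or output index.

Write $z_e$ for the coordinate of the edge $e$. The group $G$ is generated by two kinds of elements.

- A rescaling multiplies $z_e$ by $d_v/d_u$ for $e:u\to v$. Here all $d_v>0$ and $d_{\mathsf{in}}=d_{\mathsf{out}}=1$.
- An element $g\in H$ moves the endpoints of edges and keeps their labels. It acts on points by $z_e(gU)=z_{g^{-1}e}(U)$ and on polynomials by $gz_e=z_{ge}$.

All walks are directed. A *path* is a walk from $\mathsf{in}$ to $\mathsf{out}$, and a *segment* is a walk with two edges. For a walk $\gamma$, put $x_\gamma=\prod_{e\in\gamma}z_e$. Finally, set
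$$
a=n^4\cdot(\text{number of segments}).
$$

## 3. All Invariant and Equivariant Polynomial Layers

Subsection 3.1 introduces path terms and bounds the number of paths needed in one term. Subsection 3.2 deduces the description of the layers and its optimality.

### 3.1. Path terms

Write $\operatorname{Tr}(f)=\sum_{g\in H}gf$.

**Definition 3.1** (Path terms). Let $\gamma_1,\dots,\gamma_k$ be paths, with repetitions allowed, and put $f=x_{\gamma_1}\cdots x_{\gamma_k}$. We call $\operatorname{Tr}(f)$ an *invariant term of order $k$*.

Let $\varepsilon:u\to v$ be an edge of $\mathcal U'$, with basis vector $\mathbf e_\varepsilon$. Let $y$ be a monomial of degree at most $L+1$ that every rescaling multiplies by $d_v/d_u$. We call
$$
\sum_{g\in H}g(yf)\,\mathbf e_{g\varepsilon}
$$
an *equivariant term of order $k$*.

There are finitely many terms of each order. Their degrees are at most $Lk$ and $L(k+1)+1$, respectively. The next statement follows from the usual orbit-sum argument.

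**Proposition 3.2** (Path terms span). *The invariant terms of all orders $k\ge0$ span the invariant polynomials. The equivariant terms of all orders span the equivariant polynomial maps.*

The difficulty is to decide where this infinite list can be cut. Let $R_k$ be the span of the products of $k$ path monomials, and let $R=\bigoplus_{k\ge 0}R_k$. Let $J\subset R$ be the ideal generated by the invariant terms of positive order. Define
$$
\kappa=\min\{k:R_k\subseteq J\}.
$$

**Theorem 3.3** (Long products of paths are redundant). *For every architecture, $\kappa\le\min\{K_1,K_2,K_3\}$, where*
$$
K_1=N+D\big(a+2\sqrt{aN}+1\big)+1,\qquad K_2=4D^2n^3\Lambda^*,\qquad K_3=2^{L-2}n^L .
$$

The main estimate is $K_1$. Intuitively, the nonzero paths of a network fall into components, within which one moves by changing one neuron at a time. A component forces high degree only if it has many symmetries. Such components occupy many neurons, so few of them fit into one network. This gives a bound of $N$ at each individual network. An argument in positive characteristic turns these pointwise bounds into polynomial identities at a small additive cost.

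### 3.2. Generators and their optimal degree

**Theorem 3.4** (All polynomial layers). *Let $K\ge\kappa$ be an integer, for example $K=\lfloor\min\{K_1,K_2,K_3\}\rfloor$.*

1. *A polynomial map $I:\mathcal U\to\mathbb R^{d'}$ is invariant if and only if each coordinate is a polynomial in the invariant terms of order at most $K$.*
2. *A polynomial map $E:\mathcal U\to\mathcal U'$ is equivariant if and only if $E=\sum_\tau I_\tau\,\tau$, where $\tau$ runs over the equivariant terms of order less than $K$ and the $I_\tau$ are scalar invariant polynomials.*

Let $\beta_{\rm inv}$ be the least $\beta$ such that the invariants of degree at most $\beta$ generate all invariants as an algebra. Let $\beta_{\rm eq}$ be the least $\beta$ such that the equivariant maps of degree at most $\beta$ generate all equivariant polynomial maps, with invariant coefficients. Both definitions allow arbitrary generators, not only path terms.

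**Theorem 3.5** (Optimal degree). *For every architecture,*
$$
L\Lambda\le\beta_{\rm inv}\le L\kappa,\qquad L\Lambda-1\le\beta_{\rm eq}\le L\kappa+1. \tag{1}
$$
*Suppose that all hidden widths equal $n$, and let $\beta$ be either $\beta_{\rm inv}$ or $\beta_{\rm eq}$. In parts 1 and 2, $n\to\infty$ while $L$, $n_0$, $n_L$ and the channel dimensions are fixed.*

1. *If $L\ge13$, then*
$$
\beta=\big(1+O(n^{-1/2})\big)\,L\,n^{L-1}.
$$
2. *For every $L\ge2$, we have $(1-O(1/n))Ln^{L-1}\le\beta\le 2^{L-2}Ln^L+1$. For $L=12$, we have $\beta=\Theta(n^{11})$.*
3. *For all $L$ and $n$, we have $L\Lambda-1\le\beta\le4LD^2n^3\Lambda+1$.*

Much smaller degrees suffice if exact representation is replaced by approximation.

**Theorem 3.6** (Separation in polynomial degree). *If some invariant polynomial distinguishes $U,U'\in\mathcal U$, then so does an invariant term of order at most $5Dn^3$. On a compact set, every invariant polynomial is a uniform limit of polynomials in these terms.*

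For example, take a perceptron with scalar input and output, width $n$ and depth $L=n$. Then $D=\Theta(n^3)$, and $\Lambda=\operatorname{lcm}(1,\dots,n)=e^{(1+o(1))n}$ by the prime number theorem. The optimal generator degree is therefore $e^{(1+o(1))n}$, while degree $O(n^7)$ suffices for approximation.

*Remark* (Comparison with Vo et al., 2025). In the notation of their Theorem 3.5, the entries of $[W]^{(L,0)}$, $[Wb]^{(L,t)(t)}$ and $[b]^{(L)}$ are multiples of invariant terms of order one. The other summands of their invariant layer are at most quadratic in these entries. Their invariant layers thus lie in the algebra generated in order one. Theorem 3.4 assumes nothing about the form of the polynomial, and (1) shows that order at least $\Lambda$ is then necessary.

*Remark* (The role of rescaling). Göbel (1995) proved that the invariants of a group permuting $m$ variables are generated in degree at most $\max\{m,\binom m2\}$. Applied to the paths, this gives the bound $O(n^{2L-2})$ quoted above. Applied to the $2D$ functions $\pm z_e$, it gives degree at most $2D^2$ for permutations with sign flips, the symmetries of $\tanh$ networks. The exponential growth is therefore caused by continuous rescaling.

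## 4. Related Work

**Equivariant Neural Functional Networks.** Navon et al. (2023) and Zhou et al. (2023) classified linear permutation-equivariant layers. Rescaling was added by Kalogeropoulos et al. (2024), Tran et al. (2024) and Vo et al. (2025), the last being the closest earlier work. Dayan et al. (2026) proved universality theorems for permutation-equivariant models and explicitly left scale-equivariant ones aside. Tran et al. (2026) relaxed the equivariance constraint.

**Polynomial Invariants in Learning.** Path products are standard rescaling invariants (Neyshabur et al., 2015; Stock and Gribonval, 2021). Puny et al. (2023) used orbit sums to describe equivariant graph polynomials. Hordan et al. (2026) bounded separating degrees for point clouds and weighted graphs. They average indicator polynomials, as our Lemma D.1 does, and their lower bound also uses cycles of coprime lengths. Separation does not imply generation, as the example above shows.

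**Degree Bounds and Frobenius Powers.** The number $\kappa-1$ is a top degree of coinvariants, a classical means of bounding generators (see Kohls and Sezer, 2012). Our lower bound evaluates invariants at an eigenvector, as in Springer (1974). The product identity behind $K_3$ adapts the Fogarty–Benson proof of Noether's bound (see Derksen and Kemper, 2015). Lemma B.1 amounts to an estimate for an $F$-threshold in the sense of Huneke et al. (2008), combined with the standard Frobenius splitting of a toric ring.

## 5. Conclusion

We have described all polynomial layers that respect permutations and positive rescalings by finitely many explicit terms. Their degree is asymptotically optimal at every fixed depth $L\ge13$ with equal hidden widths. It is optimal up to a polynomial factor at every depth.

The leading constant is not determined for $L=12$, and for $L\le11$ our bounds leave a factor of order $n$. The results concern degree. They do not give lower bounds on evaluation time or on what composition of layers can achieve.

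## References

- Dayan, A., Eitan, Y., Maron, H. On the expressive power of permutation-equivariant weight-space networks. arXiv:2602.01083, 2026.
- Derksen, H., Kemper, G. *Computational Invariant Theory*, 2nd ed. Springer, 2015.
- Göbel, M. Computing bases for rings of permutation-invariant polynomials. *J. Symbolic Comput.* 19, 1995.
- Hartshorne, R. *Algebraic Geometry*. Springer, 1977.
- Hordan, S., Derksen, H., Petrache, M., Dym, N. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.
- Huneke, C., Mustață, M., Takagi, S., Watanabe, K. F-thresholds, tight closure, integral closure, and multiplicity bounds. *Michigan Math. J.* 57, 2008.
- Kalogeropoulos, I., Bouritsas, G., Panagakis, Y. Scale equivariant graph metanetworks. NeurIPS, 2024.
- Kohls, M., Sezer, M. On the top degree of coinvariants. arXiv:1211.1876, 2012.
- Navon, A., et al. Equivariant architectures for learning in deep weight spaces. ICML, 2023.
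- Neyshabur, B., Salakhutdinov, R., Srebro, N. Path-SGD: Path-normalized optimization in deep neural networks. NeurIPS, 2015.
- Puny, O., et al. Equivariant polynomials for graph neural networks. ICML, 2023.
- Springer, T. A. Regular elements of finite reflection groups. *Invent. Math.* 25, 1974.
- Stock, P., Gribonval, R. An embedding of ReLU networks and an analysis of their identifiability. arXiv:2107.09370, 2021.
- Tran, V.-H., et al. Monomial matrix group equivariant neural functional networks. NeurIPS, 2024.
- Tran, V.-H., et al. Quasi-equivariant metanetworks. arXiv:2604.23720, 2026.
- Vo, T. N., et al. Equivariant polynomial functional networks. ICML, 2025.
- Zhou, A., et al. Permutation equivariant neural functionals. NeurIPS, 2023.

---

# Supplement

## A. Preliminaries

### A.1. Proof of Proposition 3.2

Regard a monomial as a multiset of edges. A rescaling multiplies it by $\prod_v d_v^{\,\operatorname{indeg}(v)-\operatorname{outdeg}(v)}$. Call the monomial *balanced* if this exponent is zero at every hidden vertex. A polynomial is fixed by all rescalings exactly when all its monomials are balanced.

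At each vertex, pair incoming with outgoing edges as far as possible. Since the graph is acyclic, this splits the multiset into walks. For a balanced monomial, all these walks are paths, and their number is the number of edges entering $\mathsf{out}$. Thus the balanced monomials form a basis of $R$, and the grading by order is well defined. Every invariant $I$ lies in $R$ and equals $\operatorname{Tr}(I)/|H|$. Conversely, $\operatorname{Tr}(f)$ is invariant for $f\in R$.

A map $E=\sum_\varepsilon E_\varepsilon\mathbf e_\varepsilon$ is equivariant exactly when both of the following hold:

- $E_{g\varepsilon}=gE_\varepsilon$ for all $g\in H$;
- for $\varepsilon:u\to v$, each monomial of $E_\varepsilon$ rescales by $d_v/d_u$.

Equivariant terms satisfy both conditions. Conversely, split a monomial of $E_\varepsilon$ into walks. At most one walk starts at a hidden vertex, namely $u$, and at most one ends at a hidden vertex, namely $v$. All the others are paths.

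A single exceptional walk has at most $L$ edges. If there are two, then $u\in V_{i-1}$ and $v\in V_i$ for some $i$, and together they have at most $i+(L-i+1)=L+1$ edges. So the monomial has the form $yf$ of Definition 3.1. The identity $|H|E=\sum_\varepsilon\sum_g(gE_\varepsilon)\mathbf e_{g\varepsilon}$ completes the proof. ∎

### A.2. Positive characteristic

The definitions of $R$ and $J$ make sense over any field. Fix a prime $p>|H|$. Put $R_+=\bigoplus_{k>0}R_k$. "Homogeneous" refers to the order unless stated otherwise. For a power $Q$ of $p$, let $J^{[Q]}$ be the ideal generated by the $Q$-th powers of elements of $J$. Over $\mathbb F_p$, this ideal is homogeneous.

**Lemma A.1.** *Work over $\mathbb F_p$.*

1. *If $R_k\subseteq J$, then the same inclusion holds over $\mathbb R$.*
2. *If $k\ge Q(K+D)$, every monomial of $R_k$ is divisible in $R$ by $f^Q$ for some monomial $f\in R_K$.*
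3. *If $f\in R$ and $f^Q\in J^{[Q]}$, then $f\in J$.*
4. *For every prime ideal $\mathfrak p\subset R$, there are a field $\mathbb K\supseteq\mathbb F_p$ and a point $U\in\mathbb K^D$ with $\mathfrak p=\{f\in R:f(U)=0\}$.*

*Proof.* (1) The space $J\cap R_k$ is spanned by products of a monomial and an invariant term of positive order. In the monomial basis, these products form an integer matrix that does not depend on the field. Full rank modulo $p$ implies full rank over $\mathbb R$.

(2) Repeatedly choose a path dividing the monomial and divide by its largest possible power. Each step removes an edge from the support. The monomial is therefore $\prod x_\gamma^{c_\gamma}$ with at most $D$ distinct paths. Now $\sum\lfloor c_\gamma/Q\rfloor\ge k/Q-D\ge K$.

(3) Define a linear map $\psi:R\to R$ by sending each monomial $y^Q$ to $y$ and all other monomials to zero. The image lies in $R$ because $y$ is balanced whenever $y^Q$ is. We have $\psi(rf^Q)=\psi(r)f$ for all $r,f\in R$. If $f^Q=\sum r_if_i^Q$ with $f_i\in J$, then $f=\sum\psi(r_i)f_i\in J$.

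(4) The unbalanced monomials span an $R$-module complementary to $R$ in $\mathbb F_p[z]$. Hence the ring $\mathbb F_p[z]\otimes_R\operatorname{Frac}(R/\mathfrak p)$ is nonzero. Let $\mathbb K$ be its quotient by a maximal ideal, and let $U$ be the image of $(z_e)_e$. The field $\operatorname{Frac}(R/\mathfrak p)$ embeds in $\mathbb K$, so the kernel of evaluation on $R$ is $\mathfrak p$. ∎

## B. From Pointwise Bounds to Polynomial Identities

In this section and the next, the ground field is $\mathbb F_p$.

**Lemma B.1.** *Let $K\ge0$ be an integer and let $\ell\ge1$. Suppose that for every homogeneous prime $\mathfrak p\ne R_+$ there is a homogeneous $q\notin\mathfrak p$, of order between $1$ and $\ell$, such that*
$$
qR_K\subseteq J+\mathfrak p. \tag{2}
$$
*Then $R_k\subseteq J$ for every $k>K+D(\ell+1)$.*

*Proof.* Let $\mathfrak p$ be a homogeneous prime, and put $\delta=\dim R/\mathfrak p$. We claim that there is a constant $c_{\mathfrak p}\ge0$ such that, for every power $Q$ of $p$,
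$$
R_k\subseteq J^{[Q]}+\mathfrak p\qquad\text{whenever }k\ge Q(K+D+\delta\ell)+c_{\mathfrak p}. \tag{3}
$$
The constant may be very large, but it must not depend on $Q$.

We use induction on $\delta$. If $\delta=0$, then $\mathfrak p=R_+$ and $c_{\mathfrak p}=1$ works. Otherwise choose $q$ as in (2), of order $\ell'\le\ell$.

A finitely generated graded module over a Noetherian graded ring has a finite graded filtration whose factors are shifted quotients by homogeneous primes (Hartshorne, 1977, Proposition I.7.4). Fix such a filtration of $R/(\mathfrak p+qR)$, with factors $(R/\mathfrak p_i)(-l_i)$ and $l_i\ge0$. Each $\mathfrak p_i$ strictly contains $\mathfrak p$, so the induction hypothesis applies to it. Put
$$
c_{\mathfrak p}=\max_i(c_{\mathfrak p_i}+l_i),\qquad k_0=Q\big(K+D+(\delta-1)\ell\big)+c_{\mathfrak p}.
$$
Modulo $J^{[Q]}$, every factor vanishes in orders at least $k_0$. By right exactness of the tensor product, so does $R/(\mathfrak p+qR)$. That is,
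$$
R_k\subseteq J^{[Q]}+\mathfrak p+qR_{k-\ell'}\qquad(k\ge k_0).
$$
For $k\ge k_0+Q\ell$, we may apply this inclusion $Q$ times, obtaining
$$
R_k\subseteq J^{[Q]}+\mathfrak p+q^QR_{k-Q\ell'}.
$$
Since $k-Q\ell'\ge Q(K+D)$, Lemma A.1(2) shows that the last summand is spanned by multiples of elements $(qf)^Q$ with $f\in R_K$. These lie in $J^{[Q]}+\mathfrak p$ by (2). This proves (3).

Apply (3) to the prime $\mathfrak p=0$, for which $\delta\le D$. If $k>K+D+D\ell$ and $f\in R_k$, then $f^Q\in J^{[Q]}$ for all large $Q$. Lemma A.1(3) gives $f\in J$. ∎

## C. The Bound $K_1$

Put $\theta=\sqrt{aN}$. We verify (2) with $K=N$ and $\ell=a+2\theta$. Lemmas B.1 and A.1(1) then give $\kappa\le K_1$.

Fix a homogeneous prime $\mathfrak p\ne R_+$ and a point $U$ as in Lemma A.1(4). Identify $A=R/\mathfrak p$ with a subring of $\mathbb K$. In this section, $x_\gamma$ also denotes its value at $U$. Call a path *live* if this value is nonzero. At least one path is live.

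If a path with one edge is live, its monomial belongs to $J$, and we take it as $q$. So assume that every live path has at least two edges.

### C.1. Components and their symmetries

Call two paths *adjacent* if one arises from the other by replacing a segment with a segment having the same endpoints. Adjacent paths visit the same layers, and $H$ preserves adjacency. A *component* is a connected component of the set of live paths.

For a component $C$, let $\Omega$ be the set of $g\in H$ such that $gC$ is a component and
$$
x_{g\gamma}=t(g)\,x_\gamma\qquad\text{for all }\gamma\in C,
$$
for some $t(g)\in\mathbb K^\times$. If $g\in\Omega$ and $\gamma'$ is adjacent to a path of $C$, then
$$
\gamma'\text{ is live}\iff g\gamma'\text{ is live}. \tag{4}
$$
Indeed, both conditions are equivalent to $\gamma'\in C$.

The elements of $\Omega$ with $gC=C$ form a group $\Omega_0$, on which $t$ is a homomorphism. Let $M=M_C$ be the order of its image.

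For $g\in\Omega$ and $g_0\in\Omega_0$, we have $gg_0\in\Omega$ and $t(gg_0)=t(g)t(g_0)$. If $g,g'\in\Omega$ and $gC=g'C$, then $x_{g^{-1}g'\gamma}=t(g)^{-1}t(g')x_\gamma$ on $C$, so $g^{-1}g'\in\Omega_0$. Therefore
$$
\Omega=g_1\Omega_0\sqcup\dots\sqcup g_s\Omega_0,\qquad g_1=1,
$$
where the $s=s_C$ components $g_iC$ are distinct. Put $t_i=t(g_i)$ and $\pi_k=\sum_{g\in\Omega}t(g)^k$. Then $t_1=1$, and
$$
\pi_{mM}=|\Omega_0|\sum_{i=1}^s\big(t_i^M\big)^m\qquad(m\ge1). \tag{5}
$$

**Lemma C.1** (Packing). $\ \sum_C s_CM_C\le N$.

*Proof.* Fix $j$, and consider the components whose paths visit exactly the hidden layers $V_j,\dots,V_h$. It suffices to bound their contribution by $n_j\cdots n_h$. In this proof, $i$ ranges over $j,\dots,h$.

Write the vertices of such a live path $\gamma$ as $\gamma_{j-1}=\mathsf{in},\gamma_j,\dots,\gamma_h,\gamma_L=\mathsf{out}$. Let $B_i(\gamma)$ be the set of $v\in V_i$ for which there are nonzero edges $\gamma_{i-1}\to v$ and $v\to\gamma_{i+1}$. Define the box
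$$
B(\gamma)=\prod_{i\text{ even}}B_i(\gamma)\subseteq\prod_{i\text{ even}}V_i .
$$

Fix $\gamma\in C$. There are at least $sM$ distinct paths $g\gamma$ with $g\in\Omega$, because in each component $g_iC$ they take $M$ distinct values. They all have the labels of $\gamma$, so they are determined by their vertices.

Once the vertices of $g\gamma$ in the odd layers are given, the set $B_i(g\gamma)$ is determined for each even $i$. This set contains the vertex of $g\gamma$ in $V_i$. By (4), it has $|B_i(\gamma)|$ elements. Hence
$$
s_CM_C\le|B(\gamma)|\prod_{i\text{ odd}}n_i. \tag{6}
$$

Next, paths in different components have disjoint boxes. Suppose that $B(\gamma)$ and $B(\gamma')$ share a point. Replacing the segments centered in even layers, we move each path within its component until the two have the same vertices in all even layers. Cut both paths at those vertices. Corresponding pieces have the same endpoints and at most two edges each. Exchanging them one at a time joins the two paths through adjacent live paths. So they lie in the same component.

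Summing (6) over one path from each component gives at most $\prod_{i\text{ even}}n_i\prod_{i\text{ odd}}n_i$. ∎

### C.2. Detecting the symmetries in low order

**Lemma C.2** (Detection). *For each component $C$ there is $q_C\in R_{2a}\setminus\mathfrak p$ with the following property. If $k\ge a$ and $f$ is a product of $k-a$ path monomials from $C$, then*
$$
q_C(U)\,f(U)\,\pi_k
$$
*is an $A$-linear combination of the values at $U$ of invariant terms of order $k$.*

*Proof.* A *window* is the set of all segments having the same endpoints as some segment of a path in $C$. For each window, fix a path $\gamma\in C$ containing one of its segments, say $\sigma_0$. For $\sigma$ in the window, let $\gamma^\sigma$ be $\gamma$ with $\sigma_0$ replaced by $\sigma$. We list the following functions of $g\in H$.

- For each window, list $g\mapsto x_\gamma x_{g\gamma}$.
- For each $\sigma\ne\sigma_0$ in the window, consider the ratio
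$$
\rho(g)=x_{g\gamma^\sigma}/x_{g\gamma}=x_{g\sigma}/x_{g\sigma_0},
$$
defined when $g\gamma$ is live. It depends only on the images of at most four vertices, so it takes at most $n^4$ values. For each value other than $\rho(1)$, choose $g'$ attaining it and list
$$
g\mapsto x_{g'\gamma}\,x_{g\gamma^\sigma}-x_{g'\gamma^\sigma}\,x_{g\gamma}.
$$

Each segment accounts for at most $n^4$ functions, so the list has at most $a$ entries. Repeat a function of the first kind until it has exactly $a$ entries. Let $\Delta(g)$ be their product. Then $\Delta(1)\ne0$, and expansion gives
$$
\Delta(g)=\sum_\nu\alpha_\nu(U)\,(g\alpha'_\nu)(U),\qquad\alpha_\nu,\alpha'_\nu\in R_a .
$$
Put $q_C=\sum_\nu\alpha_\nu\alpha'_\nu$, so that $q_C(U)=\Delta(1)$.

If $g\in\Omega$, then $x_{g\gamma^\sigma}=t(g)x_{\gamma^\sigma}$ for every $\sigma$. This holds by definition when $\gamma^\sigma$ is live, and by (4) otherwise. Thus $\Delta(g)=t(g)^a\Delta(1)$.

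Conversely, suppose that $\Delta(g)\ne0$. Then every ratio $\rho(g)$ is defined and equals $\rho(1)$. So each window has a constant $c\ne0$ with $x_{g\sigma}=c\,x_\sigma$ for all its segments.

Let $\eta\in C$. Every edge of $\eta$ lies in a segment of $\eta$, and that segment belongs to a window. Hence $g\eta$ is live. If $\eta'$ is adjacent to $\eta$, the two paths differ within one window, so
$$
x_{g\eta'}=(x_{g\eta}/x_\eta)\,x_{\eta'}.
$$
It follows that $x_{g\eta}/x_\eta$ is constant on $C$. It also follows that every live path adjacent to a path of $gC$ lies in $gC$. Since $gC$ is connected, it is a component. Thus $g\in\Omega$.

We conclude that
$$
\sum_\nu\alpha_\nu(U)\operatorname{Tr}(\alpha'_\nu f)(U)=\sum_{g\in H}\Delta(g)\,(gf)(U)=\Delta(1)f(U)\sum_{g\in\Omega}t(g)^k .
$$
Each $\alpha'_\nu f$ has order $k$, so this proves the lemma. ∎

### C.3. Verification of (2)

**Case 1: some component has $sM\le\theta$.** The interval $[a,a+sM)$ contains $s$ consecutive multiples $k$ of $M$. In (5), collect equal values among the nonzero elements $t_i^M$. Their multiplicities and $|\Omega_0|$ are nonzero in $\mathbb K$, because $p>|H|$. By the Vandermonde determinant, $\pi_k\ne0$ for one of these $k$.

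By Lemma C.2, some invariant term $q$ of order $k\le a+\theta$ is nonzero at $U$. Since $q\in J$, condition (2) holds.

**Case 2: every component has $sM>\theta$.** Let $r$ be the number of components. Lemma C.1 gives $r<N/\theta=\theta/a$. Since $s\le r$, every component has $M>a$.

Fix a component $C$, and let $f$ be a product of $sM$ path monomials from $C$. We show that
$$
q_Cf\in J+\mathfrak p. \tag{7}
$$
Because $t_1=1$, we have $\prod_i(1-t_i^M)=0$. Expand this product and apply Newton's identities, which require division only by integers at most $s<p$. By (5), we obtain
$$
1=\sum_{m=1}^s\pi_{mM}\,\phi_m(t_1,\dots,t_s),
$$
where $\phi_m$ is a polynomial over $\mathbb F_p$ of degree at most $(s-m)M$.

For each $m$, split $f=f'_mf''_m$ into $mM-a$ and $(s-m)M+a$ path factors. This is possible because $M>a$. At $U$, we get
$$
q_Cf=\sum_{m=1}^s\big(q_Cf'_m\pi_{mM}\big)\big(f''_m\,\phi_m(t_1,\dots,t_s)\big).
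$$
The first bracket lies in the image of $J$ in $A$, by Lemma C.2. The second lies in $A$: each factor $t_i$ can be absorbed by a separate path factor of $f''_m$, since $t_ix_\gamma=x_{g_i\gamma}$ for $\gamma\in C$. This proves (7).

Now put $q=\prod_Cq_C$. It lies outside $\mathfrak p$ and has order $2ar<2\theta$. Consider any product of $N$ path monomials. If one of the paths is not live, the product lies in $\mathfrak p$. Otherwise, by Lemma C.1, it contains at least $s_CM_C$ factors from some component $C$, and (7) applies. Hence $qR_N\subseteq J+\mathfrak p$.

In both cases $q$ has order at most $a+2\theta$. This proves $\kappa\le K_1$. ∎

## D. The Bounds $K_2$ and $K_3$

### D.1. Separating path vectors

Write $x(U)=(x_\gamma(U))_\gamma$ for the vector of all path values.

**Lemma D.1.** *Let $\mathbb K=\mathbb R$ and $\lambda=2$, or let $\mathbb K$ have characteristic $p$ and $\lambda=\Lambda^*$. Suppose that $U,U'\in\mathbb K^D$ satisfy $x(U)\ne x(gU')$ for all $g\in H$. Then some invariant term of order between $1$ and $D(1+2n^3\lambda)$ takes different values at $U$ and $U'$.*

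*Proof.* In each of the two points, set to zero all edges that lie on no live path. This changes no path value. The hypothesis is symmetric, so assume that $U$ has at least as many nonzero edges as $U'$.

A *test* is a linear combination of $1$ and the path monomials that is nonzero at $U$. A point *passes* the test if the test is nonzero there. We construct at most $D(1+2n^3\lambda)$ tests such that any $Y\in HU\cup HU'$ passing all of them has $x(Y)=x(U)$.

This suffices. If $F$ is the product of the tests, then $\operatorname{Tr}(F)(U')=0$, whereas
$$
\operatorname{Tr}(F)(U)=|\{g:x(gU)=x(U)\}|\,F(U)\ne0.
$$
Expanding $\operatorname{Tr}(F)$ into invariant terms gives the claim.

*Step 1: the support.* For each nonzero edge of $U$, take the monomial of a live path through it as a test. By counting edges, any $Y$ passing these tests has the same support as $U$. From now on we consider only such $Y$, and only the edges and vertices of this support. Put $r_e=z_e/z_e(U)$ and, for live $\gamma$, put $\xi_\gamma=x_\gamma/x_\gamma(U)$.

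*Step 2: scalars attached to a vertex.* Call the vertices of $V_0,\dots,V_{\lfloor h/2\rfloor}$ *left* and all others *right*. For left $v$, let $P_v(Y)$ be the vector of the values of all walks from $\mathsf{in}$ to $v$. For right $v$, use the walks from $v$ to $\mathsf{out}$. The empty walk has value $1$, and $P_v(U)\ne0$ for every $v$.

Say that $Y$ *matches at $v$* if $P_v(Y)=c_v(Y)P_v(U)$ for a nonzero scalar $c_v(Y)$. Every $Y$ matches at $\mathsf{in}$ and at $\mathsf{out}$.

The stabilizer of $v$ in $H$ permutes the coordinates of $P_v$. Its elements that preserve the line $\mathbb KP_v(U)$ act on this line through a finite cyclic group $T_v\subset\mathbb K^\times$. Choose $g$ inducing a generator, and choose a walk with nonzero coordinate in $P_v(U)$. This walk has at most $h/2$ hidden vertices other than $v$. Let $m$ be the least common multiple of the lengths of the cycles of $g$ through them. Then $g^m$ fixes the walk, so $|T_v|$ divides $m$. Consequently, for any two vertices,
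$$
|T_uT_v|=\operatorname{lcm}(|T_u|,|T_v|)\le\Lambda^*.
$$
Over $\mathbb R$ we also have $T_uT_v\subseteq\{\pm1\}$. So $|T_uT_v|\le\lambda$ in both cases.

Write $Y=gZ$ with $Z\in\{U,U'\}$. The value $r_e(Y)$ is determined by $Z$ and the images under $g^{-1}$ of the endpoints of $e$. Among points matching at $v$, the coset $c_v(Y)T_v$ is determined by $Z$ and $g^{-1}v$. Indeed, if $g^{-1}v=g'^{-1}v$, then $g'g^{-1}$ fixes $v$ and carries $gZ$ to $g'Z$.

*Step 3: propagating matches.* Let $v$ be a left hidden vertex, with incoming edges $e_i:u_i\to v$ for $i=0,1,\dots$. Choose live paths $\gamma_i$ through $e_i$ that coincide after $v$. If $Y$ matches at every $u_i$, then
$$
\frac{\xi_{\gamma_i}(Y)}{\xi_{\gamma_0}(Y)}=\frac{c_{u_i}(Y)\,r_{e_i}(Y)}{c_{u_0}(Y)\,r_{e_0}(Y)},
$$
and $Y$ matches at $v$ if all these ratios equal $1$.

By Step 2, the $i$-th ratio is determined modulo $T_{u_i}T_{u_0}$ by $Z$ and the preimages of $u_i,u_0,v$. It therefore takes at most $2n^3\lambda$ values on such $Y$. For each value $\rho\ne1$, add the test $\xi_{\gamma_i}-\rho\,\xi_{\gamma_0}$. Do the same at right hidden vertices, using outgoing edges. By induction from both ends, a point passing these tests matches at every vertex.

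*Step 4: the crossing edges.* Every path has exactly one edge $e:u\to v$ with $u$ left and $v$ right. If $Y$ matches at every vertex, then all live paths $\gamma$ through $e$ have the same value
$$
\xi_\gamma(Y)=c_u(Y)\,r_e(Y)\,c_v(Y).
$$
By Step 2, this takes at most $2n^2\lambda$ values. Fix one such $\gamma$, and add the test $\xi_\gamma-\rho$ for each value $\rho\ne1$.

A point passing all tests now has $x(Y)=x(U)$. Each edge accounts for at most $1+2n^3\lambda$ tests. ∎

**Proof that $\kappa\le K_2$.** Given a homogeneous prime $\mathfrak p\ne R_+$ over $\mathbb F_p$, take $U$ from Lemma A.1(4) and put $U'=0$. Lemma D.1 gives an invariant term $q\notin\mathfrak p$ of positive order at most $\ell=3Dn^3\Lambda^*$. It satisfies (2) with $K=0$. Lemmas B.1 and A.1(1) give $\kappa\le D(\ell+1)+1\le K_2$, since $D\ge2$. ∎

**Proof of Theorem 3.6.** An invariant polynomial is an $H$-invariant function of $x(U)$. So if it distinguishes $U$ and $U'$, Lemma D.1 applies with $\lambda=2$. This proves the first assertion.

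Let $\Theta$ be the vector of all invariant terms of order at most $5Dn^3$, and let $X$ be compact. By the first assertion, every invariant polynomial factors on $X$ as $\varphi\circ\Theta$. The map $X\to\Theta(X)$ is a quotient map, so $\varphi$ is continuous. The Stone–Weierstrass theorem approximates $\varphi$ uniformly by polynomials. ∎

### D.2. A covering argument

Put $\mu_i=2^{i-1}n^i$. Consider a list of $\mu_i$ tuples in $V_1\times\dots\times V_h$ with a common $i$-th entry. We claim that its members can be assigned targets in $V_1\times\dots\times V_i$ so that every $g\in H$ sends the first $i$ entries of some member to its target.

For $i=1$, use every element of $V_1$ as a target. For $i>1$, the list has $2n\mu_{i-1}$ members. By repeated use of the pigeonhole principle, it contains $n$ disjoint sublists of size $\mu_{i-1}$, each with a common $(i-1)$-th entry. Assign targets within each sublist by induction. For each $w\in V_i$, reserve one sublist and append $w$ to its targets. Assign the remaining targets arbitrarily. Given $g$, the sublist reserved for the image of the common $i$-th entry contains the required member. This proves the claim.

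Now take a list of $K_3=n\mu_h$ paths. Turn each into a tuple by choosing arbitrary vertices in the layers it skips. Some $\mu_h$ of these paths, say $\gamma_\nu$, have a common last entry. Let $\gamma'_\nu$ be the path through the target vertices that has the labels and layers of $\gamma_\nu$. For each $g$, some $\nu$ satisfies $g\gamma_\nu=\gamma'_\nu$. Thus
$$
\prod_\nu\big(x_{\gamma_\nu}-x_{g^{-1}\gamma'_\nu}\big)=0\qquad\text{for all }g\in H.
$$
Expand the product and sum over $g$. One summand is $|H|\prod_\nu x_{\gamma_\nu}$. Every other summand is a multiple of an invariant term of positive order. Hence $\prod_\nu x_{\gamma_\nu}\in J$, and $\kappa\le K_3$. This completes the proof of Theorem 3.3. ∎

## E. Invariant and Equivariant Polynomial Layers

### E.1. Proof of Theorem 3.4

Let $f$ be a monomial of order $k\ge\kappa$. It is a multiple of an element of $R_\kappa\subseteq J$. Hence $f=\sum_iF_ir_i$, where each $F_i$ is an invariant term of order between $1$ and $\kappa$, and each $r_i\in R$ has order less than $k$. For $y$ and $\varepsilon$ as in Definition 3.1, it follows that
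$$
\operatorname{Tr}(f)=\sum_iF_i\operatorname{Tr}(r_i),\qquad
\sum_gg(yf)\,\mathbf e_{g\varepsilon}=\sum_iF_i\sum_gg(yr_i)\,\mathbf e_{g\varepsilon}.
$$
Induction on $k$ and Proposition 3.2 give the stated representations. The converse implications hold because the terms themselves are invariant or equivariant. ∎

### E.2. Proof of Theorem 3.5

The upper bounds in (1) follow from Theorem 3.4 with $K=\kappa$.

**Lower bound for invariants.** Choose pairwise coprime $m_i\le n_i$ with product $\Lambda$. They are obtained from a maximizing tuple by assigning each maximal prime power in $\Lambda$ to one entry that it divides. Let $\zeta_i\in\mathbb C$ be a primitive $m_i$-th root of unity. Then $\zeta=\prod_i\zeta_i$ has order $\Lambda$.

Number the vertices of $V_i$ by $1,\dots,n_i$. Call the first $m_i$ of them *active*, and call $\mathsf{in}$ and $\mathsf{out}$ active as well. For each $i$, fix one label of weight edges from $V_{i-1}$ to $V_i$. Define $U^*\in\mathbb C^D$ as follows. An edge with the fixed label and active endpoints has value $\zeta_i^v$ if it enters the hidden vertex $v\in V_i$, and value $1$ if it enters $\mathsf{out}$. All other edges are zero. Identities between real polynomials remain valid at $U^*$.

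Let $g\in H$ shift the active vertices of every hidden layer cyclically by one. Then $x_{g\gamma}(U^*)=\zeta\,x_\gamma(U^*)$ for every path $\gamma$. An invariant term $F$ of order $k$ therefore satisfies $F(U^*)=\zeta^kF(U^*)$, and it vanishes at $U^*$ unless $\Lambda\mid k$. It also vanishes there unless all its paths have $L$ edges. Invariant terms are homogeneous in the ordinary degree, so Proposition 3.2 gives
$$
I(U^*)=I(0)\qquad\text{for every invariant }I\text{ of degree less than }L\Lambda. \tag{8}
$$
Let $\gamma$ be live at $U^*$, and put $F_*=\operatorname{Tr}(x_\gamma^\Lambda)$. At $U^*$, each summand is $0$ or $1$, and the identity contributes $1$. So $F_*(U^*)\ne0=F_*(0)$. By (8), $F_*$ is not a polynomial in invariants of degree less than $L\Lambda$. Thus $\beta_{\rm inv}\ge L\Lambda$.

**Lower bound for equivariant maps.** For $v\in V_h$, let $e_v:v\to\mathsf{out}$ be the edge of $\mathcal U$ with the fixed label. Let $\varepsilon_v:\mathsf{in}\to v$ be the bias edge in one fixed channel of $\mathcal U'$. For an equivariant $E$, the polynomial
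$$
\Phi(E)=\sum_{v\in V_h}z_{e_v}E_{\varepsilon_v}
$$
is invariant, vanishes at $0$, and has degree at most $\deg E+1$. Also $\Phi(IE)=I\,\Phi(E)$ for every invariant $I$.

Let $v$ be the last hidden vertex of $\gamma$. The equivariant map $E_*=\sum_g g\big(x_\gamma^\Lambda/z_{e_v}\big)\mathbf e_{g\varepsilon_v}$ satisfies $\Phi(E_*)=F_*$. If $E_*$ were generated by equivariant maps of degree at most $L\Lambda-2$, then (8) would give $F_*(U^*)=0$, a contradiction. Thus $\beta_{\rm eq}\ge L\Lambda-1$, and (1) is proved.

**Equal widths.** Put $m=\lfloor(n-1)/h!\rfloor$. For large $n$, the $h$ integers $1+(m-i)h!$ with $0\le i<h$ are positive and lie between $n-h\cdot h!$ and $n$. They are pairwise coprime. Indeed, a prime dividing two of them divides their difference, and hence divides $h!$, while both are congruent to $1$ modulo $h!$. Therefore
$$
\Lambda\ge\big(1-O(1/n)\big)n^{L-1}.
$$

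On the other hand, $D=O(n^2)$, $a=O(n^7)$ and $N=n^{L-1}+O(n^{L-2})$. So
$$
K_1=n^{L-1}+O\big(n^{L-2}+n^9+n^{(L+10)/2}\big).
$$
The error is $O(n^{L-3/2})$ for $L\ge13$, and $O(n^{11})$ for $L=12$. Combining these estimates with (1) proves part 1, the lower bound in part 2, and the case $L=12$. The general upper bound in part 2 follows from $\kappa\le K_3$. Part 3 follows from (1) and $\kappa\le K_2$. ∎
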